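\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}
\title{\bf An exponential worst-case lower bound for gradient ascent methods for generalized tensor eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a symmetric matrix of dimension $n$, suitable stepsizes make the adaptive gradient (AG) method of Yu, Yu, Xu and Song terminate within $n-1$ steps. We show that tensors can require exponentially many steps, however the stepsizes are chosen. Fix an even order $m\ge4$ and let $n$ be large. For every positive definite tensor $\B$ and every starting point, there is a symmetric tensor $\A$ on which no gradient iteration reaches an eigenpair of $(\A,\B)$, or halves its error in the largest eigenvalue, within $2^{cn}$ steps. The stepsizes may have either sign and may be chosen with full knowledge of $\A$; the only restriction is that the objective never falls below its initial value. The bound holds on an open set of tensors and starting points, and also for Z-eigenpairs of odd order $m\ge5$. For odd order the restriction is essential: by a topological argument, $n-1$ unrestricted steps always suffice to reach a Z-eigenpair, and generically to reach the largest one.

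{\bf Keywords:} Symmetric tensor, Generalized eigenpair, Gradient method, Stepsize, Lower bound, Finite termination.
\end{abstract}

\section{Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real symmetric tensor of order $m$ and dimension $n$. We identify it with the form $\A x^m=\sum a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$, whose gradient is written $m\A x^{m-1}$. Suppose that $m$ is even and that $\B$ is a positive definite symmetric tensor of the same size. A {\bf generalized eigenpair} \cite{CPZ09} consists of a real number $\lambda$ and a real vector $x\ne0$ with
\[
\A x^{m-1}=\lambda\B x^{m-1}.
\]
The choices $\B x^m=\|x\|^m$ and $\B x^m=\sum x_i^m$ give the Z-eigenpairs and H-eigenpairs of \cite{Qi05,Lim05}. The unit eigenvectors are the stationary points of the problem
\begin{equation}\label{prob}
\max\ f(x)=\frac{\A x^m}{\B x^m}\quad\mbox{subject to}\quad x\in\Sp ,
\end{equation}
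and the optimal value is the largest eigenvalue $\lambda_{\max}$. For odd $m$ we consider only Z-eigenpairs, and read $\B x^m$ in (\ref{prob}) as $\|x\|^m$. In both cases we put
\[
g(x)=\nabla f(x),\qquad \kappa=\max_{\Sp}\B x^m\Big/\min_{\Sp}\B x^m .
\]
Homogeneity gives $x^Tg(x)=0$. We have $\kappa=1$ for Z-eigenpairs and $\kappa=n^{m/2-1}$ for H-eigenpairs.

Several methods for (\ref{prob}) move along the great circle through $x$ in the direction $g(x)$, and differ only in where they stop. These include the shifted power methods \cite{KM11,KM14}, the subspace projection method \cite{HCD15} and the AG method \cite{YYXS}. Yu, Yu, Xu and Song \cite{YYXS} showed that the gradients of the AG method tend to zero, gave a linear rate under a second order sufficient condition, and observed a clear gain from their adaptive stepsize. This raises the question of how much the {\it best possible} stepsizes could gain. For matrices they give finite termination. For smooth functions with fourth-order growth, adaptive stepsizes can turn sublinear convergence into nearly linear convergence \cite{DDJ}.

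The lower bounds known to us do not answer this question. The closest is due to Jarre \cite{Jarre}. He showed that on Nesterov's Chebyshev--Rosenbrock quartic, a piecewise linear descent path needs exponentially many segments. There the objective must be monotone along the whole of each segment, whereas a line search tests only the endpoint and can jump across a valley. Du et al.\ \cite{Du} proved an exponential bound for random starting points, but for short steps and a non-polynomial objective. Wu and Zhou \cite{WZ} gave lower bounds for the tensor power iteration on random overcomplete tensors. The recent lower bounds for stepsize schedules in convex minimization \cite{MC,JH} choose the objective after the schedule. Finally, hardness results \cite{HL13,AH} are conditional, and limit only those stepsizes that can be computed efficiently.

In this paper the tensor is fixed first and the stepsizes are chosen afterwards. For each order $m\ge4$ and a worst-case pair $(\A,x_0)$, we prove that $2^{cn}$ steps are needed by every gradient iteration that keeps $f(x_k)\ge f(x_0)$. During these steps the gradient stays above a singly exponential threshold. Hence no such stepsize rule finds a Z- or H-eigenpair to accuracy $\epsilon$ in a number of steps polynomial in $n$ and $\log(1/\epsilon)$. We also prove that for odd $m$, once the condition $f(x_k)\ge f(x_0)$ is dropped, $n-1$ steps always suffice, and that this number is generically optimal.

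Section 2 describes the class of methods and recalls the matrix case. Section 3 proves the lower bound, and Section 4 proves finite termination for odd order. Section 5 lists what remains open.

\section{Gradient methods for tensor eigenpairs}

\subsection{Gradient methods with arbitrary stepsizes}

Write $g_k=g(x_k)$. Given $\rho\in(0,1)$, the AG method accepts any $\alpha\in(0,1/\|g_k\|]$ such that
\begin{equation}\label{AG}
x_{k+1}=\sqrt{1-\alpha^2\|g_k\|^2}\,x_k+\alpha g_k
\quad\mbox{satisfies}\quad f(x_{k+1})\ge f(x_k)+\rho\alpha\|g_k\|^2 .
\end{equation}
We allow considerably more.

\begin{definition}
Unit vectors $x_0,\ldots,x_k$ form a {\bf gradient chain} of length $k$ if $x_{j+1}\in\spn\{x_j,g(x_j)\}$ for all $j<k$. The chain is {\bf admissible} if $f(x_j)\ge f(x_0)$ for all $j\le k$.
\end{definition}

Every run of the AG method is an admissible chain. So is every run of the method in \cite{HCD15}, which maximizes $f$ over the whole great circle, and every run with the nonmonotone line search of \cite{GLL}. The shifted power methods \cite{KM11,KM14} generate gradient chains for any shifts, and admissible ones whenever the shifts enforce ascent.

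\subsection{The matrix case}

The next statement is the classical device of removing one eigencomponent per step. We check that it is compatible with (\ref{AG}).

\begin{proposition}
Let $m=2$, $\B=I$ and $\rho\le1/2$. From every $x_0$, some run of the AG method reaches an eigenvector within $n-1$ steps. Its eigenvalue is $\lambda_{\max}$ unless $x_0$ is orthogonal to that eigenspace.
\end{proposition}

\noindent{\bf Proof.} Suppose that $x\in\Sp$ is not an eigenvector. Let $\sigma$ be the least eigenvalue whose eigenspace is not orthogonal to $x$, and put $\mu_j=x^T(\A-\sigma I)^jx>0$. Then $\|g\|^2=4(\mu_2-\mu_1^2)$, and $\alpha=1/(2\sqrt{\mu_2})$ gives the new point $x^+=(\A-\sigma I)x/\sqrt{\mu_2}$. The Cauchy--Schwarz inequality gives $\mu_1\mu_3\ge\mu_2^2$ and $\mu_1^2\le\mu_2$, so
\[
f(x^+)-f(x)=\frac{\mu_3}{\mu_2}-\mu_1\ge\frac{\mu_2-\mu_1^2}{\mu_1}\ge\frac12\alpha\|g\|^2 .
\]
The step removes the component belonging to $\sigma$ and no other. $\quad\Box$

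\section{An exponential lower bound}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ and, for each $m\ge4$, there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $x_0\in\Sp$. If $m$ is even, let $\B$ be any positive definite symmetric tensor; if $m$ is odd, consider Z-eigenpairs. Then there is a symmetric tensor $\A$ such that every admissible chain from $x_0$ of length $k\le2^{cn}$ satisfies
\begin{align}
\|g(x_k)\|&>(2^n\kappa)^{-C}\max_{\Sp}|f|,\label{res}\\
f(x_k)-f(x_0)&<2^{-cn}\,\big(\lambda_{\max}-f(x_0)\big).\label{val}
\end{align}
The same holds for all pairs in a neighborhood of $(\A,x_0)$.
\end{theorem}

The construction starts from a helical ramp in $\R^3$. The objective confines the iterates to a thin neighborhood of a cylinder and rewards them for circling its axis. The height records how many turns have been made. On the ramp the gradient is almost horizontal, so a step follows a chord and gains at most half a turn. To gain more, an iterate would have to land on the wall between two levels of the ramp. We choose the small vertical component of the gradient so that no chord, forward or backward, lands there. We then realize the ramp by a quartic in logarithmically many variables, and place this quartic on the sphere.

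Throughout this section $N$ is a sufficiently large integer. The constants in $O(\cdot)$ and $N^{O(1)}$ are absolute in Sections 3.1--3.3 and may depend on $m$ in Section 3.4.

\subsection{A helical ramp}

Write $\xi=(w,z)\in\mathbb{C}\times\R=\R^3$, and put $\xi_0=(1,0)$ and
\[
\eta=N^{-14},\qquad u=\tfrac12(|w|^2-1),\qquad h=N^9z,\qquad \ell=\arg(we^{-ih})\in(-\pi,\pi].
\]
We use the sets
\[
D=\{\xi:\ |u|\le N^{-4},\ |z|\le N^6\},\qquad D^*=\{\xi\in D:\ |\ell|\le5/2\}.
\]

The map $t\mapsto t(3-t^2)/2$ is odd. On $[0,1]$ it is increasing and concave with fixed endpoints, and on $[0,1/2]$ it is at least $11t/8$. Iterating it $O(\log N)$ times, we obtain an odd polynomial $S$ with
\begin{equation}\label{S}
0\le tS'(t)\le S(t)\le1\ \ (0\le t\le1),\qquad S(t)\ge\tfrac12\ \ (\eta\le t\le1).
\end{equation}
Define
\begin{align*}
\Psi(u,\ell)&=(\eta+uS(u))\,\ell+\tfrac14u\ell^2,\\
\Theta(\xi)&=h+\ell-N^{-4}\Psi(u,\ell),\\
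\Phi(\xi,\vartheta)&=\eta\Big(\vartheta-\frac{\vartheta^2}{2N^5}\Big)-\tfrac12u^2-N^{-20}z^2 .
\end{align*}
The ramp is $F(\xi)=\Phi(\xi,\Theta(\xi))$, which is smooth near $D^*$. Note that $h+\ell$ is a branch of the argument of $w$. The first term of $\Phi$ is at most $N^{-9}/2$. Hence, for all $\xi$ and $\vartheta$,
\begin{equation}\label{conf}
\Phi(\xi,\vartheta)\le1,\qquad\mbox{and}\qquad \Phi(\xi,\vartheta)\ge0\ \Longrightarrow\ \xi\in D .
\end{equation}

\begin{lemma}\label{step}
Let $\xi\in D^*$ with $|h|\le6N$, and let $\|V-\nabla F(\xi)\|\le N^{-27}$. Then $\|V\|\ge\eta/2$. If $\xi'\in D$ and $\|\xi'-\xi-tV\|\le N^{-13}$ for some real $t$, then the values $h',\ell'$ at $\xi'$ satisfy
\[
|h'-h|\le6,\qquad |\ell'|\le\max\{|\ell|,\pi-1\}+O(N^{-2}).
\]
\end{lemma}

\noindent{\bf Proof.} Abbreviate $S=S(u)$. We have $\Psi_\ell=\eta+u(S+\ell/2)$, and (\ref{S}) gives $\Psi_u=O(1)$. Regarding gradients in $w$ as complex numbers,
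\begin{equation}\label{dTheta}
\nabla_w\Theta=(1-N^{-4}\Psi_\ell)\frac{iw}{|w|^2}-N^{-4}\Psi_u\,w,\qquad \partial_z\Theta=N^5\Psi_\ell .
\end{equation}
In particular $\|\nabla\Theta\|=O(N)$. Since $\Theta=O(N)$,
\[
\nabla F=(-uw,\,-2N^{-20}z)+\eta\,(1+O(N^{-4}))\nabla\Theta .
\]
Write $w=|w|e^{i\theta}$, $\eta=\sigma\cos\beta$ and $u=\sigma\sin\beta$, where $\sigma\ge\eta$ and $|\beta|<\pi/2$. Then $-u+i\eta=i\sigma e^{i\beta}$ and $|w|=1+O(N^{-4})$. It follows that the components of $V=(V_w,V_z)$ satisfy
\begin{align*}
V_w&=\sigma\big(ie^{i(\theta+\beta)}+O(N^{-4})\big),\\
N^9V_z&=\sigma\big(\cos\beta+(S+\ell/2)\sin\beta+O(N^{-4})\big).
\end{align*}
In the second line, the terms $2N^{-20}h$ and $N^9\cdot N^{-27}$ are absorbed because $\sigma N^{-4}\ge N^{-18}$. The first line gives $\|V\|\ge\eta/2$.

Put $\tau=t\sigma$. As $|w'-w|\le3$, we have $|\tau|\le4$, and therefore
\begin{align*}
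w'&=e^{i\theta}(1+i\tau e^{i\beta})+O(N^{-4}),\\
h'&=h+\tau\big(\cos\beta+(S+\ell/2)\sin\beta\big)+O(N^{-4}).
\end{align*}
Now $|w'|^2=1+O(N^{-4})$ forces $\tau(\tau-2\sin\beta)=O(N^{-4})$. Thus $\tau$ is within $O(N^{-2})$ of either $0$ or $2\sin\beta$. In the first case $h$ and $\ell$ change by $O(N^{-2})$, and we are done.

In the second case we may assume $\beta\ne0$. Since $1+2i\sin\beta\,e^{i\beta}=e^{2i\beta}$,
\[
w'=e^{i(\theta+2\beta)}+O(N^{-2}),\qquad h'=h+\sin2\beta+(2S+\ell)\sin^2\beta+O(N^{-2}).
\]
Hence $|h'-h|\le6$, and modulo $2\pi$,
\begin{equation}\label{lag}
\ell'\equiv\ell\cos^2\beta+\big(G(\beta)-2S\big)\sin^2\beta+O(N^{-2}),\qquad G(\beta)=\frac{2\beta-\sin2\beta}{\sin^2\beta}.
\end{equation}
The numerator and denominator of $G$ vanish at $0$, and the ratio of their derivatives is $2\tan\beta$. So $G$ is positive and increasing on $(0,\pi/2]$, with $G(\pi/4)=\pi-2$ and $G(\pi/2)=\pi$.

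If $0<\beta\le\pi/4$, then $G(\beta)-2S\in[-2,\pi-2]$. If $\beta>\pi/4$, then $u>\eta$, so $S\ge1/2$ and $G(\beta)-2S\in[-2,\pi-1]$. As $G$ and $S$ are odd, $|G(\beta)-2S|\le\pi-1$ in all cases. The right side of (\ref{lag}) therefore has modulus at most $\max\{|\ell|,\pi-1\}+O(N^{-2})$. This is less than $\pi$, so the right side equals $\ell'$. $\quad\Box$

\subsection{Computing the ramp by quadratic equations}

A {\it circuit} of length $s$ is a list $q=(q_1,\ldots,q_s)$ of real polynomials $q_j(\xi,y_1,\ldots,y_{j-1})$ of degree at most two, called gates. The triangular system $y=q(\xi,y)$ has a unique solution $Y(\xi)$. We write $r(\xi,y)=y-q(\xi,y)$ for its residual.

We use the Bernstein--Walsh theorem \cite[Section 6.3]{Ransford} in the following form. If $\Sigma\subset\mathbb{C}$ is compact with connected complement, then a function holomorphic near $\Sigma$ is approximated uniformly on $\Sigma$ by polynomials of degree $j$ with error $O(\varrho^j)$, for some $\varrho<1$.

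\begin{lemma}\label{circuit}
There are a circuit of length $s=O(\log N)$, with coefficients of size $N^{O(1)}$, and a number $K=N^{O(1)}$ such that:

{\rm(i)} $Y_s(\xi_0)=0$, and $|Y_s-\Theta|+\|\nabla Y_s-\nabla\Theta\|\le N^{-20}$ on $D^*$;

{\rm(ii)} if $\xi\in D$, then $\|Y(\xi)\|\le K$, and $\|y-Y(\xi)\|\le K\|r(\xi,y)\|$ whenever $\|r(\xi,y)\|\le1/K$.
\end{lemma}

\noindent{\bf Proof.} Regard each gate as a polynomial in $\mathrm{Re}\,w$, $\mathrm{Im}\,w$, $N^{-6}z$ and $y$. Call it {\it tame} if the moduli of its coefficients have sum $O(1)$ and its value $Y_j$ is $O(1)$ on $D$. All our gates will be tame except the last, which multiplies its predecessor by a constant of size $N^{O(1)}$.

This implies (ii). Indeed, let $\Delta_j=\max_{i\le j}|y_i-Y_i|$. For the tame gates, $\Delta_{j+1}\le C_1\Delta_j+\|r\|$ as long as $\Delta_j\le1$, where $C_1\ge2$ is absolute. Hence $\Delta_j\le C_1^j\|r\|$ provided $C_1^s\|r\|\le1$, and $C_1^s=N^{O(1)}$.

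We now list the gates, counting a complex gate as two real ones. The values $u$ and $S(u)$ take $O(\log N)$ tame gates. Let $M$ be a power of two in $[N^{40},2N^{40})$ and put
\[
\omega=w\,(1-ih/M)^M .
\]
On $D$ we have $|h|\le N^{15}$, so $1\le|1-ih/M|^M\le e^{h^2/(2M)}=1+O(N^{-10})$. Thus $|\omega|=1+O(N^{-4})$, $\|\nabla\omega\|=O(N^9)$, and repeated squaring computes $\omega$ with $O(\log N)$ tame gates. On $D^*$,
\[
\arg\omega-\ell=h-M\arctan(h/M),
\]
and this function and its gradient are $O(N^{-35})$.

Apply the Bernstein--Walsh theorem to the principal logarithm on
\[
\Sigma=\{\zeta:\ 1/2\le|\zeta|\le2,\ |\arg\zeta|\le3\}.
\]
We get a polynomial $\Lambda(\zeta)=\sum b_j\zeta^j$ of degree $O(\log N)$ with error at most $N^{-30}$. For $\xi\in D^*$ the point $\omega$ lies in $\Sigma$, bounded away from its boundary. So Cauchy's estimate gives $\Lambda'(\omega)-1/\omega=O(N^{-30})$. Hence $\tilde\ell=\mathrm{Im}\,\Lambda(\omega)$ satisfies
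\begin{equation}\label{ltilde}
\tilde\ell-\ell=O(N^{-30}),\qquad\nabla\tilde\ell-\nabla\ell=O(N^{-21})\qquad\mbox{on }D^*.
\end{equation}
Since $\Lambda=O(1)$ on the disc $|\zeta-1|\le1/2$, Cauchy's estimates also give $K_1:=1+\sum2^j|b_j|=N^{O(1)}$. Horner's scheme for $\Lambda/K_1$ has all intermediate values bounded by $1$ when $|\omega|\le2$. It therefore computes $\tilde\ell/K_1$ with $O(\log N)$ tame gates.

Finally let $\tilde\Theta=h+\tilde\ell-N^{-4}\Psi(u,\tilde\ell)$. Three more tame gates compute
\[
uS(u),\qquad(\tilde\ell/K_1)^2,\qquad\frac{\tilde\Theta-\tilde\Theta(\xi_0)}{N^{15}K_1^2},
\]
and the last gate multiplies by $N^{15}K_1^2$. Assertion (i) follows from (\ref{S}), (\ref{ltilde}), $\|\nabla\ell\|=O(N^9)$ and $\Theta(\xi_0)=0$. $\quad\Box$

\subsection{A quartic polynomial}

Enforcing a recursion by squared residuals is a familiar device; see \cite{Jarre,FGHS}. Here we must also show that no choice of stepsizes can use the residuals to steer $\xi$. We achieve this by placing the gate variables on a much smaller scale than $\xi$.

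\begin{proposition}\label{quartic}
There is an absolute constant $C_0$ such that, whenever $C_0\log_2N\le d\le N$, there is a quartic polynomial $p$ on $\R^d$, with coefficients of size $N^{O(1)}$, having the following properties.

{\rm(i)} $p(0)=0$, $\max p\ge N^{-9}/3$, the part of $p$ of degree four is nonpositive, and $\|X\|\le N^7$ whenever $p(X)\ge0$.

{\rm(ii)} Let $k\le N$. Suppose that $X_0=0,X_1,\ldots,X_k$ lie in $\{p\ge0\}$ and that
\begin{equation}\label{pseudo}
\|X_{j+1}-X_j-t_j\nabla p(X_j)\|\le N^{-14}\qquad(j<k)
\end{equation}
for some real numbers $t_j$. Then $\|\nabla p(X_k)\|\ge N^{-14}/4$ and $p(X_k)\le7N^{-13}$.
\end{proposition}

\noindent{\bf Proof.} Put unused gates $q_j=0$ in front of the circuit of Lemma \ref{circuit}, so that $s=d-3$. This preserves both assertions of that lemma. For $X=(\xi,v)\in\R^3\times\R^s$, set $y=v/\delta$ and
\[
p(X)=\Phi(\xi,y_s)-\Gamma\|r(\xi,y)\|^2 ,
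\]
where $\Gamma$ and then $1/\delta$ will be chosen as large fixed powers of $N$. We work with the starting point $X_0=(\xi_0,\delta Y(\xi_0))$, where $p=0$, and translate it to the origin at the end. The part of degree four is minus a sum of squares, and the translation does not change it.

Consider a point with $p(X)\ge0$. By (\ref{conf}), $\xi\in D$ and $\|r\|\le\Gamma^{-1/2}$. Hence $\|y-Y(\xi)\|\le K\Gamma^{-1/2}$ once $\Gamma\ge K^2$. Define the matrices
\[
J=I-\partial_yq(\xi,y),\qquad Q=\partial_\xi q(\xi,y),\qquad Z=J^{-1}Q .
\]
At $y=Y(\xi)$, the matrix $Z$ is the Jacobian $Y'(\xi)$, and $\|J^{-1}\|\le K$ by Lemma \ref{circuit}(ii). The entries of $J$ and $Q$ are affine in $(\xi,y)$ with coefficients of size $N^{O(1)}$. So we can choose $\Gamma$ such that, throughout $\{p\ge0\}$ and independently of $\delta$,
\begin{equation}\label{close}
\|y-Y(\xi)\|\le N^{-20},\qquad\|Z-Y'(\xi)\|\le N^{-20},\qquad\|Z\|\le N^{O(1)} .
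\end{equation}
We then choose $\delta$ such that $\|v\|\le1$ and $\delta\|Z\|\le N^{-15}$ on this set. In particular the set has diameter at most $N^7$.

The point $\xi$ with $h=N^5$ and $w=e^{ih}$ lies in $D^*$ and has $u=\ell=0$ and $\Theta=N^5$. Taking $y=Y(\xi)$ there gives $p=N^{-9}/2-O(N^{-28})$. This proves (i).

For (ii), put $a=\eta(1-y_s/N^5)$ and let $e_s$ be the last coordinate vector of $\R^s$. Then
\[
\nabla_\xi p=\nabla_\xi\Phi+2\Gamma Q^Tr,\qquad\delta\nabla_vp=ae_s-2\Gamma J^Tr .
\]
Since $Z^TJ^T=Q^T$, the residual cancels in the combination
\begin{equation}\label{V}
V:=\nabla_\xi p+\delta Z^T\nabla_vp=\nabla_\xi\Phi+aZ^Te_s .
\end{equation}
Suppose that $p(X)\ge0$, $\xi\in D^*$ and $|h|\le6N$. By (\ref{close}) and Lemma \ref{circuit}(i),
\[
y_s=\Theta+O(N^{-20}),\qquad Z^Te_s=\nabla\Theta+O(N^{-20}).
\]
Together with $\|\nabla\Theta\|=O(N)$, this gives $V=\nabla F(\xi)+O(N^{-34})$. So Lemma \ref{step} applies to $V$. Moreover $V=\Pi\nabla p$, where the matrix $\Pi=(I\ \ \delta Z^T)$ has norm at most $2$. Hence
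\begin{equation}\label{good}
\|\nabla p(X)\|\ge\eta/4,\qquad p(X)\le\eta y_s\le7N\eta .
\end{equation}

Now let $X'=(\xi',v')\in\{p\ge0\}$ follow $X$ as in (\ref{pseudo}), with stepsize $t$. Multiplying by $\Pi$, we obtain
\[
\|\xi'-\xi-tV\|\le2N^{-14}+\delta\|Z\|\,\|v'-v\|\le N^{-13}.
\]
We start with $h_0=\ell_0=0$, so Lemma \ref{step} and induction give
\[
|h_j|\le6j,\qquad|\ell_j|\le\pi-1+O(jN^{-2})\le5/2\qquad(j\le k\le N).
\]
Thus (\ref{good}) holds at $X_k$. $\quad\Box$

\subsection{Proof of Theorem \ref{main}}

Put $c=1/(2C_0)$ and $N=\lceil2^{cn}\rceil$. For large $n$, Proposition \ref{quartic} applies with $d=n-1$. Choose orthonormal coordinates $x=(b,\bar x)\in\R\times\R^{n-1}$ in which $x_0=(1,0)$. Let $\gamma=(N\kappa)^{-C_2}$, where $C_2$ is a large constant depending on $m$, and put
\[
P(x)=b^m\,p\Big(\frac{\bar x}{\gamma b}\Big).
\]
Since $m\ge4$, this is a form of degree $m$, and $|P|\le\gamma^{-4}N^{O(1)}$ on $\Sp$. When $b\neq0$ we write $X=\bar x/(\gamma b)$. We shall define $\A$ and a number $\mu\ge\gamma^5$ with the following three properties.

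\begin{itemize}
\item[(a)] If $f(x)\ge f(x_0)$, then $b\ne0$ and $p(X)\ge0$; for odd $m$, also $b>0$.
\item[(b)] The function $\psi(X)=\big(f(1,\gamma X)-f(x_0)\big)/\mu$ satisfies
\[
|\psi-p|+\|\nabla\psi-\nabla p\|\le N^{-40}\qquad\mbox{for }\|X\|\le N^7.
\]
\item[(c)] $\max|f|\le(N\kappa)^{O(1)}$.
\end{itemize}

{\it Even order.} Scaling $\A$ and $\B$ together does not change $f$. So we may assume $1/\kappa\le\B x^m\le1$ on $\Sp$, and then $\|\B x^{m-1}\|=O(1)$ there by polarization. Set
\[
\A x^m=P(x)-\|\bar x\|^m,\qquad\mu=1/\B x_0^m .
\]
Then $f(x_0)=0$, and (c) is clear. On the hyperplane $b=0$, the form $P$ vanishes if $m>4$ and is nonpositive if $m=4$. So $f<0$ there, and (a) follows. For (b), note that
\[
\psi(X)=\big(p(X)-\gamma^m\|X\|^m\big)\frac{\B x_0^m}{\B(1,\gamma X)^m}.
\]
The last factor is $1+O(\gamma\kappa N^7)$ and has gradient $O(\gamma\kappa)$. So (b) holds for large $C_2$.

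{\it Odd order.} Let $\chi(b)=\int_0^b(1-t^2)^{(m-1)/2}dt$. This is an odd polynomial of degree $m$, increasing on $[-1,1]$. Set
\[
\A x^m=\|x\|^m\chi(b/\|x\|)+\gamma^5P(x),\qquad\mu=\gamma^5 .
\]
Only even powers of $\|x\|$ occur, so this is a form. We have $f(x_0)=\chi(1)$, and $|\gamma^5P|<\chi(1)$ on $\Sp$ for large $C_2$. This gives (c). As $\chi(b)\le\chi(1)$ on the sphere and $\chi(b)\le0$ for $b\le0$, it also gives (a). With $b=(1+\gamma^2\|X\|^2)^{-1/2}$ we have
\[
\psi(X)=b^mp(X)-\gamma^{-5}\big(\chi(1)-\chi(b)\big).
\]
Here $\chi(1)-\chi(b)$ is a smooth function of $\gamma^2\|X\|^2$ that vanishes to order $(m+1)/2\ge3$ at zero. So $\psi-p$ and its gradient are at most $\gamma N^{O(1)}$, which gives (b).

{\it Admissible chains.} Let $x_0,\ldots,x_k$ be admissible, with $k\le N$. By (a) its points have coordinates $X_j\in\{p\ge0\}$, and $X_0=0$. Put $\hat x_j=(1,\gamma X_j)$. By homogeneity, $\hat x_{j+1}\in\spn\{\hat x_j,g(\hat x_j)\}$, and
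\[
g(\hat x_j)=\frac{\mu}{\gamma}\big(-\gamma X_j^T\nabla\psi(X_j),\ \nabla\psi(X_j)\big).
\]
The vector $\hat x_{j+1}-\hat x_j$ lies in this span and has first coordinate zero. Therefore, for some real $t_j$,
\[
X_{j+1}-X_j=t_jW_j,\qquad W_j=(I+\gamma^2X_jX_j^T)\nabla\psi(X_j).
\]
By (b), $\|W_j-\nabla p(X_j)\|\le N^{-39}$ for large $C_2$.

We prove (\ref{pseudo}) by induction. If it holds for all steps before step $j$, then $\|\nabla p(X_j)\|\ge N^{-14}/4$, so $\|W_j\|\ge N^{-14}/5$. Since $\|X_{j+1}-X_j\|\le2N^7$, we get $|t_j|\le10N^{21}$. The error in step $j$ is thus at most $10N^{-18}\le N^{-14}$, as required.

Proposition \ref{quartic} and (b) now give
\[
\|g(x_k)\|=\|\hat x_k\|\,\|g(\hat x_k)\|\ge\frac{\mu}{\gamma}N^{-15},\qquad
\frac{f(x_k)-f(x_0)}{\lambda_{\max}-f(x_0)}\le\frac{8N^{-13}}{N^{-9}/4}<\frac1N .
\]
Together with (c), these prove (\ref{res}) and (\ref{val}).

{\it Openness.} Suppose that a sequence of pairs tends to $(\A,x_0)$ and that each has an admissible chain violating (\ref{res}) or (\ref{val}). After passing to a subsequence, these chains have a common length $k\le2^{cn}$ and converge to some $x_0,\ldots,x_k$ with $f(x_j)\ge f(x_0)$. If $x_0,\ldots,x_j$ is a chain for $\A$, then $g(x_j)\ne0$ by (\ref{res}). The search planes at step $j$ then converge to $\spn\{x_j,g(x_j)\}$, which must contain $x_{j+1}$. So the limit is an admissible chain for $\A$. It satisfies the strict inequalities (\ref{res}) and (\ref{val}), a contradiction. $\quad\Box$\\

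Degenerate eigenpairs are not the cause of this behavior. For each $x\in\Sp$, the linear map $\A\mapsto g(x)$ is onto $x^\perp$, as the forms $y\mapsto(x^Ty)^{m-1}(v^Ty)$ with $v\perp x$ show. By parametric transversality, all stationary points of (\ref{prob}) are nondegenerate for almost every $\A$. So for almost all tensors in our open set, every local maximizer satisfies the second order condition assumed for the linear rate in \cite[Theorem 3]{YYXS}.

The threshold in (\ref{res}) has to be exponentially small. Consider Z-eigenpairs of even order with $\max|f|=1$. The proof of \cite[Theorem 2]{YYXS} shows that a small fixed $\alpha$ increases $f$ by at least $c_m\|g_k\|^2$, where $c_m>0$ depends only on $m$. So $O(\epsilon^{-2})$ steps reach $\|g\|\le\epsilon$. At $\epsilon=2^{-Cn}$, the worst-case number of AG steps under the best stepsizes therefore lies between $\epsilon^{-c/C}$ and $O(\epsilon^{-2})$, and is $2^{\Theta(n)}$.

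\section{Finite termination for odd order}

We now drop admissibility. Call $\A$ {\it regular} if it has finitely many real unit Z-eigenvectors and $\A y^{m-1}\ne0$ for all nonzero $y\in\mathbb{C}^n$. Almost every symmetric tensor is regular. The first condition follows from the nondegeneracy noted above, and the second says that the discriminant of the form is nonzero.

We use the projective bundle theorem \cite[Chapter 17]{Husemoller}, with coefficients in $\mathbb{Z}_2$. Let $E$ be a real vector bundle of rank two over a compact manifold $T$, with Stiefel--Whitney classes $w_1,w_2$. Let $a$ be the first Stiefel--Whitney class of the tautological line bundle on $\mathbb{P}(E)$. Then $H^*(\mathbb{P}(E))$ is a free $H^*(T)$-module with basis $1,a$, and $a^2=w_1a+w_2$.

\begin{theorem}\label{odd}
Let $m\ge3$ be odd, let $n\ge2$, and consider Z-eigenpairs of a symmetric tensor $\A$.

{\rm(i)} From every $x_0\in\Sp$, some gradient chain of length at most $n-1$ ends at an eigenvector.

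{\rm(ii)} Suppose that $\A$ is regular. For almost every $x_0$, every unit vector, and in particular an eigenvector for $\lambda_{\max}$, is the end of a gradient chain of length $n-1$ from $x_0$. No shorter chain from $x_0$ ends at an eigenvector.
\end{theorem}

\noindent{\bf Proof.} Let $U_j\subset\Sp$ be the set of points from which a chain of length at most $j$ reaches an eigenvector. We first show that if $x_0\notin U_{n-2}$, then every unit vector ends a chain of length $n-1$. This proves (i), because a maximizer of $f$ is an eigenvector.

On the sphere, $g(x)=m(\A x^{m-1}-(\A x^m)x)$. As $m$ is odd,
\begin{equation}\label{even}
g(-x)=g(x).
\end{equation}
For $j\le n-1$, let $T_j$ be the space of tuples of lines $(\R x_0,\ldots,\R x_j)$ arising from chains that start at $x_0$. Let $L_j$ be the line bundle on $T_j$ with fiber $\R x_j$, and let $a_j$ be its first Stiefel--Whitney class.

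For $j\le n-2$, the vector $g(x_j)$ is nonzero and orthogonal to $x_j$. By (\ref{even}) it is a well-defined continuous function on $T_j$. The search planes therefore form the bundle $L_j\oplus\R$, whose second summand is trivial. Thus
\[
T_{j+1}=\mathbb{P}(L_j\oplus\R),
\]
and $L_{j+1}$ is its tautological bundle. Since $T_0$ is a point, all these spaces are compact manifolds; they form a real Bott tower in the sense of \cite{KaMa}. The projective bundle theorem gives $a_{j+1}^2=a_ja_{j+1}$, and hence
\[
a_{j+1}^{\,j+1}=a_j^{\,j}\,a_{j+1}.
\]
Starting from $a_0^0=1$ and using freeness, we get $a_j^{\,j}\ne0$ for all $j\le n-1$.

The endpoint map $T_{n-1}\to\mathbb{RP}^{n-1}$ pulls the generator of $H^1$ back to $a_{n-1}$, so it is nonzero on $H^{n-1}$. The complement of a point in $\mathbb{RP}^{n-1}$ deformation retracts onto $\mathbb{RP}^{n-2}$ and has $H^{n-1}=0$. Hence the endpoint map is onto. The last vector of a chain may be given either sign, so the claim follows.

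For (ii), it remains to show that $U_{n-2}$ has measure zero. Fix $x'\in\Sp$ and consider the unit vectors $x\ne\pm x'$ with $x'\in\spn\{x,g(x)\}$. For each of them, $x'=\alpha x+\beta\A x^{m-1}$ with $\beta\ne0$. So $y=|\beta|^{1/(m-1)}x$ solves
\[
\A y^{m-1}+ty=\pm x'
\]
for some real $t$. For fixed $t$, regularity shows that the homogenized system has no complex solution at infinity. It therefore has finitely many solutions. Letting $t$ vary, we see that the possible predecessors of $x'$ form a semialgebraic set of dimension at most one.

The sets $U_j$ are semialgebraic, $U_0$ is finite, and $U_{j+1}$ consists of the predecessors of points of $U_j$. Hence $\dim U_j\le j$, and $U_{n-2}$ is a null subset of $\Sp$. $\quad\Box$\\

Combining Theorem \ref{odd}(ii) with the openness in Theorem \ref{main}, we see that both behaviors occur on the same instances.

\begin{corollary}
Let $m\ge5$ be odd and let $n$ be large. For almost every $(\A,x_0)$ in a nonempty open set, some gradient chain reaches the largest Z-eigenpair in $n-1$ steps, while no admissible chain reaches any Z-eigenpair within $2^{cn}$ steps.
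\end{corollary}

For even $m$, (\ref{even}) fails. The following example shows that Theorem \ref{odd}(ii) can fail with it.\\

{\it Example 1.} Let $m=4$ and $n=3$, write $x=(a,b,d)$, and set
\[
\A x^4=b(a+2d)\|x\|^2+t\,ad^3,\qquad x_0=(1,0,0).
\]
Then $g(x_0)=(0,1,0)$, so the first step ends at some unit vector $x_1=(a,b,0)$. There $g(x_1)$ equals $(b,a,2b)$ modulo $x_1$, whatever the value of $t$. For $x^*=(1,0,\sqrt3)$ we find
\[
\det\big(x_1,g(x_1),x^*\big)=\sqrt3\,a^2+(2-\sqrt3)\,b^2\ge2-\sqrt3 .
\]
As $t\to\infty$, the maximizers of $f$ tend to $\pm x^*/2$. So for large $t$, no chain of length two reaches a maximizer. By compactness, this remains true for all nearby $(\A,x_0)$.

\section{Conclusion}

For every order $m\ge4$, a gradient method that never goes below its initial value needs exponentially many steps in the worst case, even with ideal stepsizes. In particular, no stepsize rule turns the linear rate of the AG method into a bound polynomial in $n$ and $\log(1/\epsilon)$. For Z-eigenpairs of odd order, unrestricted steps reduce the count to $n-1$. The proof of this last fact gives no efficient way to find the stepsizes.

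The hard starting points form an open set, but we give no lower bound on its measure. So Theorem \ref{main} makes no claim about the typical random start. It also leaves out the order $m=3$, and we have not optimized the constants $c$ and $C$. Finally, we do not know whether polynomially many unrestricted steps always suffice when $m\ge4$ is even.

\begin{thebibliography}{99}

\bibitem{AH} A. A. Ahmadi and G. Hall, ``On approximate computation of critical points'', {\sl arXiv:2601.21917}, 2026.

\bibitem{CPZ09} K. C. Chang, K. Pearson and T. Zhang, ``On eigenvalue problems of real symmetric tensors'', {\sl J. Math. Anal. Appl.}, 350 (2009) 416--422.

\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth'', {\sl arXiv:2409.19791}, 2024.

\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos and A. Singh, ``Gradient descent can take exponential time to escape saddle points'', {\sl arXiv:1705.10412}, 2017.

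\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, ``The complexity of computing KKT solutions of quadratic programs'', Proc. 56th ACM Symposium on Theory of Computing, 2024.

\bibitem{GLL} L. Grippo, F. Lampariello and S. Lucidi, ``A nonmonotone line search technique for Newton's method'', {\sl SIAM J. Numer. Anal.}, 23 (1986) 707--716.

\bibitem{HCD15} C. Hao, C. Cui and Y. Dai, ``A sequential subspace projection method for extreme Z-eigenvalues of supersymmetric tensors'', {\sl Numer. Linear Algebra Appl.}, 22 (2015) 283--298.

\bibitem{HL13} C. Hillar and L.-H. Lim, ``Most tensor problems are NP-hard'', {\sl J. ACM}, 60 (2013), article 45.

\bibitem{Husemoller} D. Husemoller, {\sl Fibre Bundles}, 3rd ed., Springer, 1994.

\bibitem{Jarre} F. Jarre, ``On Nesterov's smooth Chebyshev--Rosenbrock function'', {\sl Optim. Methods Softw.}, 28 (2013) 478--484.

\bibitem{JH} Y. Jeong and Y. Hong, ``Silver rate is sharp for gradient descent'', {\sl arXiv:2611.30100}, 2026.

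\bibitem{KaMa} Y. Kamishima and M. Masuda, ``Cohomological rigidity of real Bott manifolds'', {\sl Algebr. Geom. Topol.}, 9 (2009) 2479--2502.

\bibitem{KM11} T. G. Kolda and J. R. Mayo, ``Shifted power method for computing tensor eigenpairs'', {\sl SIAM J. Matrix Anal. Appl.}, 32 (2011) 1095--1124.

\bibitem{KM14} T. G. Kolda and J. R. Mayo, ``An adaptive shifted power method for computing generalized tensor eigenpairs'', {\sl SIAM J. Matrix Anal. Appl.}, 35 (2014) 1563--1581.

\bibitem{Lim05} L.-H. Lim, ``Singular values and eigenvalues of tensors: a variational approach'', Proc. IEEE CAMSAP, 2005, 129--132.

\bibitem{MC} J. Ma and Y. Chen, ``A lower bound for stepsize-based acceleration of gradient descent'', {\sl arXiv:2608.10418}, 2026.

\bibitem{Qi05} L. Qi, ``Eigenvalues of a real supersymmetric tensor'', {\sl J. Symbolic Comput.}, 40 (2005) 1302--1324.

\bibitem{Ransford} T. Ransford, {\sl Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

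\bibitem{WZ} Y. Wu and K. Zhou, ``Lower bounds for the convergence of tensor power iteration on random overcomplete models'', {\sl arXiv:2211.03827}, 2022.

\bibitem{YYXS} G. Yu, Z. Yu, Y. Xu and Y. Song, ``An adaptive gradient method for computing generalized tensor eigenpairs'', {\sl arXiv:1601.01399}, 2016.

\end{thebibliography}
\end{document}
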